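\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Inherent Robustness for Economic Model Predictive
Control Without Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of McAllister's theorem that economic
model predictive control (MPC) remains feasible under small disturbances and
that its average cost bound degrades by at most a $\calK$-function of their
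size. The assumptions are the original ones: continuous dynamics and costs,
compact input and bounded feasible sets, no hard state constraint other than a
sublevel set of a local Lyapunov function as terminal set, and a terminal cost
decrease. Feasibility and cost decrease are written as two strict
inequalities, and one compactness argument shows that both survive a small
disturbance. The same proof applies to any closed terminal set that can be
steered into its own interior with the required cost decrease.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Model predictive control (MPC) plans with a nominal model, so its guarantees
are useful only if they persist when the plant departs slightly from that
model. This persistence, called inherent robustness, can fail
\citep{grimm2004}. For tracking problems, it is known to hold if the only hard
state constraint is a suitable sublevel set of the terminal cost
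\citep{pannocchia2011,yu2014,allan2017}.

In economic MPC, the stage cost need not be smallest at a steady state.
Terminal ingredients still bound the nominal average cost
\citep{amrit2011,angeli2012}, while stability is usually derived from strict
dissipativity \citep{diehl2011}. Disturbances can be handled by redesigning
the controller with tightened constraints \citep[e.g.,][]{schwenkel2020}.

\citet{mcallister2024} showed that neither dissipativity nor tightening is
needed for robust feasibility and robust average performance. His proof, the
only one we know of, follows the tracking analysis of \citet{allan2017}. It
applies their Proposition~20 three times to obtain $\calK$-function moduli of
continuity for the dynamics, for the Lyapunov function at the end of the
horizon, and for the objective. Feasibility is established by composing the
first two moduli and estimating separately on an inner and an outer part of
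the terminal set. A second perturbation estimate then treats the cost.

\textbf{Contribution:} We prove the same theorem (Theorem~\ref{thm:robust}),
under the same assumptions, without any of these estimates. In the absence of
a disturbance, the shifted input sequence satisfies the terminal constraint
\emph{strictly}. It also satisfies the cost decrease strictly once we allow a
slack $\varepsilon>0$. Strict inequalities define an open set, and the
admissible state--input pairs form a compact set, so both inequalities persist
for all small disturbances (Lemma~\ref{lem:step}). The theorem follows by
summation. The argument also shows that the Lyapunov function can be replaced
by an interior condition on the terminal set, and that for small disturbances
the performance loss is bounded in terms of their average size
(Corollary~\ref{cor:interior}).

The individual tools are classical. The shifted sequence and the telescoping
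sum are those of \citet{mayne2000} and \citet{angeli2012}. Contraction of the
terminal set is the source of robustness in the tracking results above and in
\citet{mcallister2024}; see \citet{blanchini1999} for contractive sets in
general. The openness step is familiar from the maximum theorem
\citep{berge1963}, and the compactness step is the tube lemma
\citep{munkres2000}. The passage from $\varepsilon$--$\delta$ statements to
$\calK$-functions is discussed by \citet{rawlings2015}. For undisturbed
systems, \citet{kordabad2026} study descent from every admissible input
sequence up to an arbitrarily small slack, without a terminal control law;
Lemma~\ref{lem:step} is a perturbed statement of this type. Our proof invokes
no result from these works.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and
$\norm{\bfw}:=\sup_{k\geq 0}|w(k)|$ for a sequence
$\bfw=(w(0),w(1),\dots)$. The class $\calK$ consists of the continuous,
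strictly increasing functions $\bbR_{\geq0}\to\bbR_{\geq0}$ that vanish at
zero, and $\calK_\infty$ consists of its unbounded members.

\section{Problem formulation and preliminaries}

The setting is that of \citet{mcallister2024}. The plant is
\begin{equation*}
  x^+=f(x,u,w), \qquad f:\bbX\times\bbU\times\bbW\to\bbX,
\end{equation*}
with $\bbX\subseteq\bbR^n$, $\bbU\subseteq\bbR^m$, and
$0\in\bbW\subseteq\bbR^q$. Fix a horizon $N\geq1$. For $x\in\bbX$ and
$\bfu=(u(0),\dots,u(N-1))\in\bbU^N$, the prediction $\hat\phi(k;x,\bfu)$ is
the state reached from $x$ after $k$ steps with inputs $\bfu$ and $w=0$. Given
a stage cost $\ell:\bbX\times\bbU\to\bbR$ and a terminal cost
$V_f:\bbX\to\bbR$, the objective is
\begin{equation*}
  V(x,\bfu):=\sum_{k=0}^{N-1}\ell(\hat\phi(k;x,\bfu),u(k))
  +V_f(\hat\phi(N;x,\bfu)).
\end{equation*}
Apart from the input constraint, the only hard constraint is a terminal set
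$\bbX_f\subseteq\bbX$. The admissible pairs, admissible inputs, and feasible
states are
\begin{align*}
  \calZ&:=\{(x,\bfu)\in\bbX\times\bbU^N\mid\hat\phi(N;x,\bfu)\in\bbX_f\},\\
  \calU(x)&:=\{\bfu\mid(x,\bfu)\in\calZ\},\\
  \calX&:=\{x\in\bbX\mid\calU(x)\neq\emptyset\}.
\end{align*}
For $x\in\calX$, let
\begin{equation*}
  V^0(x):=\min_{\bfu\in\calU(x)}V(x,\bfu).
\end{equation*}
Select any minimizer $\bfu^0(x)$ and call its first input $\kappa(x)$. The
closed loop is
\begin{equation}\label{eq:cl}
  x(k+1)=f(x(k),u(k),w(k)), \quad u(k)=\kappa(x(k)).
\end{equation}

\begin{defn}[Robust positive invariance]
For $\delta>0$, let $\bbW_\delta:=\{w\in\bbW\mid|w|\leq\delta\}$. The set
$\calX$ is robustly positive invariant (RPI) for $\bbW_\delta$ if
$f(x,\kappa(x),w)\in\calX$ whenever $x\in\calX$ and $w\in\bbW_\delta$.
\end{defn}

\section{Main technical results}

We restate the two assumptions of \citet{mcallister2024}.

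\begin{assum}[Regularity]\label{as:cont}
The maps $f$ and $\ell$ are continuous, $\bbX$ is closed, $\bbU$ is compact,
and $\calX$ is bounded. A reference pair $(x_s,u_s)\in\bbX\times\bbU$ with
$f(x_s,u_s,0)=x_s$ is given, and we write $\ell_s:=\ell(x_s,u_s)$.
\end{assum}

\begin{assum}[Terminal ingredients]\label{as:term}
There are a set $\bbX_s\subseteq\bbX$ containing $x_s$, a map
$\kappa_f:\bbX_s\to\bbU$, a continuous $V_s:\bbX\to\bbR_{\geq0}$, and
$\alpha_1,\alpha_2,\alpha_3\in\calK_\infty$ such that, for all $z\in\bbX_s$,
the state $z^+:=f(z,\kappa_f(z),0)$ lies in $\bbX_s$ and
\begin{gather}
  \alpha_1(|z-x_s|)\leq V_s(z)\leq\alpha_2(|z-x_s|),\label{eq:bounds}\\
  V_s(z^+)\leq V_s(z)-\alpha_3(|z-x_s|).\label{eq:lyap}
\end{gather}
For some $\tau>0$,
\begin{equation*}
  \bbX_f=\{z\in\bbX\mid V_s(z)\leq\tau\}\subseteq\bbX_s.
\end{equation*}
The terminal cost $V_f$ is continuous and, for all $z\in\bbX_f$,
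\begin{equation}\label{eq:termdec}
  \ell(z,\kappa_f(z))+V_f(z^+)-V_f(z)\leq\ell_s.
\end{equation}
\end{assum}

Under these assumptions, $\hat\phi(k;\cdot)$ and $V$ are continuous on the
closed set $\bbX\times\bbU^N$, and $\bbX_f$ is closed. Hence $\calZ$ is
closed. It lies in the bounded set $\calX\times\bbU^N$, so \emph{$\calZ$ is
compact}. In particular, minimizers exist and $|V^0|\leq M$ on $\calX$, where
$M:=\max_{\calZ}|V|$.

\subsection{One-step guarantee}

The following lemma treats feasibility and cost together.

\begin{lem}[Perturbed descent]\label{lem:step}
Suppose that Assumptions~\ref{as:cont} and~\ref{as:term} hold. For each
$\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all
$(x,\bfu)\in\calZ$ and $w\in\bbW_{\delta(\varepsilon)}$, the state
$x^+:=f(x,u(0),w)$ lies in $\calX$ and
\begin{equation*}
  V^0(x^+)\leq V(x,\bfu)-\ell(x,u(0))+\ell_s+\varepsilon.
\end{equation*}
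\end{lem}

\begin{pf}
Let $\calO$ be the set of $(x,\bfu,w)\in\calZ\times\bbW$ for which some
$\bfv\in\bbU^N$ satisfies
\begin{subequations}\label{eq:strict}
\begin{gather}
  V_s(\hat\phi(N;x^+,\bfv))<\tau,\label{eq:strict_a}\\
  V(x^+,\bfv)<V(x,\bfu)-\ell(x,u(0))+\ell_s+\varepsilon.\label{eq:strict_b}
\end{gather}
\end{subequations}
Such a $\bfv$ belongs to $\calU(x^+)$, so both conclusions hold on $\calO$.
For each fixed $\bfv$, all terms in \eqref{eq:strict} are continuous in
$(x,\bfu,w)$. Thus $\calO$ is a union of open subsets of $\calZ\times\bbW$,
and is open in $\calZ\times\bbW$.

Next, $\calO$ contains $\calZ\times\{0\}$. For $(x,\bfu)\in\calZ$ and $w=0$,
put $z:=\hat\phi(N;x,\bfu)\in\bbX_f$ and
\begin{equation*}
  \bfv:=(u(1),\dots,u(N-1),\kappa_f(z)),
\end{equation*}
so that $\hat\phi(N;x^+,\bfv)=z^+$. By \eqref{eq:bounds} and \eqref{eq:lyap},
$V_s(z^+)<V_s(z)\leq\tau$ unless $z=x_s$, in which case $V_s(z^+)=0<\tau$.
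This is \eqref{eq:strict_a}. The difference
$V(x^+,\bfv)-V(x,\bfu)+\ell(x,u(0))$ equals the left side of
\eqref{eq:termdec}, which gives \eqref{eq:strict_b}.

Finally, $\calO$ contains $\calZ\times\bbW_\delta$ for some $\delta>0$.
Otherwise there would be points $(x_i,\bfu_i,w_i)$ of $\calZ\times\bbW$
outside $\calO$ with $w_i\to0$. As $\calZ$ is compact, a subsequence would
converge to a point of $\calZ\times\{0\}\subseteq\calO$, contradicting
openness. \hfill\qed
\end{pf}

Because $\bfv$ is held fixed in the openness step, no continuity of
$\kappa_f$, $\kappa$, or $V^0$ is needed.

\subsection{Inherent robustness}

\begin{thm}[\citealp{mcallister2024}]\label{thm:robust}
Suppose that Assumptions~\ref{as:cont} and~\ref{as:term} hold. There are
$\delta>0$ and $\gamma\in\calK$ such that $\calX$ is RPI for $\bbW_\delta$
and the closed loop \eqref{eq:cl} satisfies
\begin{equation}\label{eq:perf}
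  \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))
  \leq\ell_s+\gamma(\norm{\bfw})
\end{equation}
for every $x(0)\in\calX$ and every sequence $\bfw$ in $\bbW_\delta$.
\end{thm}

Invariance is already contained in Lemma~\ref{lem:step}. It remains to collect
the tolerances $\varepsilon$ into one function $\gamma$ and to sum along the
trajectory.

\begin{pf}
For $j\geq0$, let $\delta_j:=\delta(2^{-j})$ be given by
Lemma~\ref{lem:step}. Set $\delta:=\delta_0$ and
\begin{equation}\label{eq:gamma}
  \gamma(r):=\sum_{j=1}^{\infty}2^{2-j}\,\frac{r}{r+\delta_j}.
\end{equation}
This is a uniformly convergent series of $\calK$-functions, so
$\gamma\in\calK$.

Let $x\in\calX$, $w\in\bbW_\delta$, and $x^+:=f(x,\kappa(x),w)$. The lemma
with $\bfu=\bfu^0(x)$ shows that $x^+\in\calX$, so $\calX$ is RPI. It also
shows that
\begin{equation*}
  e:=\ell(x,\kappa(x))-\ell_s+V^0(x^+)-V^0(x)
\end{equation*}
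is at most $2^{-j}$ whenever $|w|\leq\delta_j$. If $|w|\leq\delta_j$ for all
$j$, then $e\leq0$. If not, the first $j$ with $|w|>\delta_j$ is at least
$1$, and
\begin{equation*}
  e\leq2^{1-j}\leq2^{2-j}\,\frac{|w|}{|w|+\delta_j}.
\end{equation*}
Either way, $e\leq\gamma(|w|)$. Summing this inequality along \eqref{eq:cl}
and using $|V^0|\leq M$, we obtain
\begin{equation}\label{eq:finite}
  \frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))
  \leq\ell_s+\frac{2M}{T}+\frac1T\sum_{k=0}^{T-1}\gamma(|w(k)|).
\end{equation}
The last term is at most $\gamma(\norm{\bfw})$, and letting $T\to\infty$ gives
\eqref{eq:perf}. \hfill\qed
\end{pf}

\begin{rem}[Constants]
The theorem asserts only the existence of $\delta$ and $\gamma$, and our proof
does not compute them. When explicit moduli of continuity are available, the
estimates of \citet{mcallister2024} have the advantage of giving formulas for
both.
\end{rem}

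\section{Relaxing terminal costs and constraints}

The function $V_s$ served only to make $\bbX_f$ closed and to place $z^+$ in
its interior. We can therefore assume these two properties directly. Let
$\operatorname{int}\bbX_f$ denote the interior relative to $\bbX$.

\begin{assum}[Interior condition]\label{as:interior}
The set $\bbX_f$ is closed and nonempty, and $V_f$ is continuous. There are
$\bar\ell\in\bbR$ and $\kappa_f:\bbX_f\to\bbU$ such that, for all
$z\in\bbX_f$, the state $z^+:=f(z,\kappa_f(z),0)$ lies in
$\operatorname{int}\bbX_f$ and
\begin{equation*}
  \ell(z,\kappa_f(z))+V_f(z^+)-V_f(z)\leq\bar\ell.
\end{equation*}
\end{assum}

Assumption~\ref{as:term} implies Assumption~\ref{as:interior} with
$\bar\ell=\ell_s$, since $V_s(z^+)<\tau$ and $\{V_s<\tau\}$ is open in $\bbX$.

\begin{cor}[Average disturbance bound]\label{cor:interior}
Suppose that Assumptions~\ref{as:cont} and~\ref{as:interior} hold. There are
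$\delta>0$ and a concave $\gamma\in\calK$ such that $\calX$ is RPI for
$\bbW_\delta$ and the closed loop \eqref{eq:cl} satisfies
\begin{equation*}
  \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))
  \leq\bar\ell+\gamma(\bar w)
\end{equation*}
for every $x(0)\in\calX$ and every sequence $\bfw$ in $\bbW_\delta$, where
$\bar w:=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|w(k)|$.
\end{cor}

\begin{pf}
The set $\calZ$ is compact as before. In the proof of Lemma~\ref{lem:step},
replace $\ell_s$ by $\bar\ell$ and replace \eqref{eq:strict_a} by
$\hat\phi(N;x^+,\bfv)\in\operatorname{int}\bbX_f$. This condition is again
open and implies $\bfv\in\calU(x^+)$. By Assumption~\ref{as:interior}, the
shifted sequence satisfies it and \eqref{eq:strict_b} at $w=0$. Hence the
lemma, invariance, and \eqref{eq:finite} hold with $\bar\ell$ in place of
$\ell_s$. Each term of \eqref{eq:gamma} is concave, so the last term of
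\eqref{eq:finite} is at most $\gamma(\frac1T\sum_{k=0}^{T-1}|w(k)|)$. Since
$\gamma$ is continuous and increasing, the claim follows as $T\to\infty$.
\hfill\qed
\end{pf}

\section{Example: two-level actuator}

Take $\bbX=\bbW=\bbR$, $\bbU=\{-1,1\}$, any $N\geq1$, and
\begin{equation*}
  x^+=\tfrac32x+u+w, \qquad \ell(x,u)=x^2.
\end{equation*}
The nominal steady states are $x_s=\pm2$, both with $\ell_s=4$. For $w=0$ and
either input,
\begin{equation}\label{eq:escape}
  |x^+|-2\geq\tfrac32(|x|-2),
\end{equation}
so every nominal trajectory that starts outside $[-2,2]$ diverges.
Assumption~\ref{as:term} would make $\bbX_f$ a bounded neighborhood of $x_s$
that is invariant under $\kappa_f$. It therefore fails for every choice of
terminal ingredients.

Now let $\bbX_f=[-\frac65,\frac65]$ and $V_f(z)=\frac45z^2$, with
$\kappa_f(z)=-1$ for $z\geq0$ and $\kappa_f(z)=1$ for $z<0$. For
$z\in\bbX_f$, we have $|z^+|=|\frac32|z|-1|\leq1$ and
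\begin{equation*}
  z^2+V_f(z^+)-V_f(z)=\tfrac45-2|z|\left(\tfrac65-|z|\right)\leq\tfrac45.
\end{equation*}
By \eqref{eq:escape}, $\calX\subseteq[-2,2]$. Thus
Corollary~\ref{cor:interior} applies with $\bar\ell=\frac45$, which is below
the cost of either steady state.

Invariance of $\bbX_f$ cannot take the place of the interior condition. With
the same $\kappa_f$, the choice $\bbX_f=[-2,2]$, $V_f=0$, $\bar\ell=4$ meets
Assumption~\ref{as:interior} except that $z^+$ is only guaranteed to lie in
$\bbX_f$. Here $\calX=[-2,2]$, the only admissible first input at $x=2$ is
$-1$, and the successor $2+w$ is infeasible for every $w>0$.

\section{Future extensions}

Lemma~\ref{lem:step} shows that a good input sequence exists after a
disturbance, but it does not identify that sequence with the warm start of a
given solver. A version for suboptimal MPC would have to make this connection.
Time-varying problems would require a substitute for the compactness of
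$\calZ$ that is uniform in time. Neither question is addressed here.

\begin{thebibliography}{99}

\bibitem[{Allan et~al.(2017)}]{allan2017}
Allan, D.A., Bates, C.N., Risbeck, M.J., and Rawlings, J.B. (2017).
On the inherent robustness of optimal and suboptimal nonlinear MPC.
\emph{Systems \& Control Letters}, 106, 68--78.

\bibitem[{Amrit et~al.(2011)}]{amrit2011}
Amrit, R., Rawlings, J.B., and Angeli, D. (2011).
Economic optimization using model predictive control with a terminal cost.
\emph{Annual Reviews in Control}, 35(2), 178--186.

\bibitem[{Angeli et~al.(2012)}]{angeli2012}
Angeli, D., Amrit, R., and Rawlings, J.B. (2012).
On average performance and stability of economic model predictive control.
\emph{IEEE Transactions on Automatic Control}, 57(7), 1615--1626.

\bibitem[{Bahari Kordabad et~al.(2026)}]{kordabad2026}
Bahari Kordabad, A., Majumdar, R., Soudjani, S., and Taheri, A. (2026).
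Rethinking terminal conditions in model predictive control with Lean
verification. arXiv:2612.39465.

\bibitem[{Berge(1963)}]{berge1963}
Berge, C. (1963). \emph{Topological Spaces}. Oliver and Boyd.

\bibitem[{Blanchini(1999)}]{blanchini1999}
Blanchini, F. (1999). Set invariance in control.
\emph{Automatica}, 35(11), 1747--1767.

\bibitem[{Diehl et~al.(2011)}]{diehl2011}
Diehl, M., Amrit, R., and Rawlings, J.B. (2011).
A Lyapunov function for economic optimizing model predictive control.
\emph{IEEE Transactions on Automatic Control}, 56(3), 703--707.

\bibitem[{Grimm et~al.(2004)}]{grimm2004}
Grimm, G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2004).
Examples when nonlinear model predictive control is nonrobust.
\emph{Automatica}, 40(10), 1729--1738.

\bibitem[{Mayne et~al.(2000)}]{mayne2000}
Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000).
Constrained model predictive control: Stability and optimality.
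\emph{Automatica}, 36(6), 789--814.

\bibitem[{McAllister(2024)}]{mcallister2024}
McAllister, R.D. (2024).
Inherently robust economic model predictive control without dissipativity.
arXiv:2408.15743.

\bibitem[{Munkres(2000)}]{munkres2000}
Munkres, J.R. (2000). \emph{Topology}, 2nd edition. Prentice Hall.

\bibitem[{Pannocchia et~al.(2011)}]{pannocchia2011}
Pannocchia, G., Rawlings, J.B., and Wright, S.J. (2011).
Conditions under which suboptimal nonlinear MPC is inherently robust.
\emph{Systems \& Control Letters}, 60(9), 747--755.

\bibitem[{Rawlings and Risbeck(2015)}]{rawlings2015}
Rawlings, J.B. and Risbeck, M.J. (2015).
On the equivalence between statements with $\varepsilon$-$\delta$ and
$K$-functions. TWCCC Technical Report 2015-01.

\bibitem[{Schwenkel et~al.(2020)}]{schwenkel2020}
Schwenkel, L., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2020).
Robust economic model predictive control without terminal conditions.
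arXiv:1911.12235.

\bibitem[{Yu et~al.(2014)}]{yu2014}
Yu, S., Reble, M., Chen, H., and Allg\"ower, F. (2014).
Inherent robustness properties of quasi-infinite horizon nonlinear model
predictive control. \emph{Automatica}, 50(9), 2269--2280.

\end{thebibliography}

\end{document}
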